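# Reducing Concave Polynomial Programs of Fixed Degree to Polynomially Many Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program that maximizes a concave polynomial of fixed degree in $n$ variables under $m$ linear inequalities, and that has an optimal solution, is solved exactly by means of two kinds of subproblems. In the first kind the same polynomial is maximized with some constraints held as *equations* and the rest ignored. The second kind are linear programs. The number of subproblems, and the number of arithmetic operations, comparisons and root extractions performed between them, are polynomial in $m$ and $n$. The bounds do not depend on the coefficients, which may be arbitrary real numbers. No nondegeneracy, strict concavity or prior guess of the binding constraints is required. The proof combines an extrapolation of bounds on the optimal slacks and multipliers with the fact that algebraic quantities attached to one program can occupy only polynomially many widely separated scales.

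## 1. Introduction

We are concerned with the program

$$(\mathrm P)\qquad \text{Maximize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad a_ix+b_i\ge 0,\quad i\in M,$$

where $f$ is concave, $|M|=m$, and an optimal solution $x^*$ exists. Geoffrion [12] reduced (P), for strictly concave $f$, to finitely many subproblems

$$(\mathrm P_S)\qquad \text{Maximize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad a_ix+b_i=0,\quad i\in S,$$

with $S\subseteq M$, together with some linear programs. The work required by his procedure grows roughly exponentially with the number of errors in the initial trial set. He closed by suggesting that a bolder choice of trial sets might be efficient from any start.

We show that an efficient choice exists when $f$ is a polynomial. An *elementary operation* is an arithmetic operation on real numbers, a comparison, or the extraction of a $j$th root, $j\le k$, of a positive number. Subproblems are solved exactly and are counted separately.

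**Theorem.** *Fix $k\ge2$. There is a deterministic procedure that finds an optimal solution of (P) whenever $f$ is a concave polynomial of degree at most $k$ and (P) has an optimal solution. Each of the following is bounded by a polynomial in $m+n$ that depends only on $k$:*

- *the number of subproblems $(\mathrm P_S)$ solved, all of which have optimal solutions;*
- *the number and the dimensions of the linear programs solved;*
- *the number of elementary operations.*

Every $(\mathrm P_S)$ is itself a program of the form (P). Up to linear programming, therefore, inequality-constrained and equality-constrained maximization of concave polynomials of fixed degree are equally hard in the real-number model. A strongly polynomial algorithm for linear programming has recently been announced; see [21] and the work of OpenAI cited there. Any such algorithm that accepts real data eliminates the linear programs from the statement. Our proof does not depend on that development.

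Beyond degree two, exact solutions are in general irrational. Hochbaum [15] showed that even approximate solutions cannot be found with a number of arithmetic operations and comparisons independent of the data. The theorem shows that this difficulty resides entirely in the subproblems $(\mathrm P_S)$.

The earlier bounds known to us are of three kinds.

- *Combinatorial methods* are independent of the data but are not known to be polynomial. Gärtner's randomized method [11] takes $\exp O(\sqrt m)$ steps. Wolfe's method is exponential under the usual rules [7], [8]. In the abstract setting of acyclic unique sink orientations no polynomial bound is possible [20].
- *Numerical methods* approximate (P) in time polynomial in the encoding length and the number of digits desired. For concave polynomials this is due to Slot, Steurer and Wiedmer [17].
- *Strongly polynomial methods* exist for separable quadratic objectives under special constraints [6], [18], and for certain market equilibria [18].

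The procedure is given in §2 and analyzed in §3, in both cases for strictly concave $f$. Section 4 illustrates its main step, and §5 considers quadratic programs. Section 6 completes the proof for concave $f$ and says what remains open.

## 2. The reduction procedure

Put $g=-f$ and $y_i(x)=a_ix+b_i$. Let $F$ be the feasible region, and let $E(x)=g(x)-g(x^*)$ be the *error* of $x$. A point is *settled* if it lies in $F$ and solves some $(\mathrm P_S)$.

The word "polynomial", applied to a bound, means polynomial in $m+n$. Constants, including those in $O(\cdot)$, may depend on $k$. The Euclidean norm is written $|\cdot|$.

The departure of $g$ from its tangent plane at $x$ is

$$D_x(h)=g(x+h)-g(x)-\nabla g(x)h .$$

For $\delta>0$, let $\|\cdot\|_{x,\delta}$ be the norm with unit ball $\{h: D_x(h)\le\delta,\ D_x(-h)\le\delta\}$. This ball is compact, and so are the level sets of $g$, since a strictly convex polynomial is unbounded above on every ray.

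Lemma 2 below computes a *frame* at $(x,\delta)$, that is, a matrix $T$ with

$$|\xi|/L\le\|T\xi\|_{x,\delta}\le\sqrt n\,|\xi|\qquad\text{for all }\xi, \tag{1}$$

where $L$ is a polynomial. With the constant $C\ge1$ of Lemma 1, define the box

$$\Omega(x,\delta)=x+T[-C^2L,\,C^2L]^n .$$

The procedure uses two further parameters, a polynomial $\Gamma$ and a number $K=2^n\cdot(\text{polynomial})$. Both are fixed in §3. It has three subroutines.

**Settle$(x)$**, for $x\in F$. Let $S$ consist of the constraints binding at $x$, and solve $(\mathrm P_S)$. If its solution $x^S$ is feasible, return $x^S$. Otherwise move $x$ toward $x^S$ as far as feasibility allows, and repeat.

Each repetition lowers the dimension of the manifold defined by $S$, and $g$ never increases. Hence a settled point no worse than $x$ is returned after at most $n+1$ subproblems.

**Improve$(x,\delta)$**, for any $x$. If $F\cap\Omega(x,\delta)$ is empty, return nothing. Otherwise start at any point of this polytope and take $\lceil4\Gamma\rceil$ Frank–Wolfe steps for $g$ over it. Step $r=0,1,\dots$ minimizes the linearization of $g$ over the polytope and moves a fraction $2/(r+2)$ of the way to the minimizer. Apply Settle to the result.

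**Gauge$(x,v)$**, for a settled $x$ and a vector $v$ with $x+v\in F$ and $\nabla g(x)v<0$. The *gain* of a point $x'$ is $g(x)-g(x')$. Write $g(x+\lambda v)=g(x)+\sum_{j\ge1}c_j\lambda^j$. For $\lambda=|c_1|/\sum_j|c_j|$ the point $x+\lambda v$ has positive gain. Settle it, and call the resulting gain $\iota_0$.

Given $\iota_0,\dots,\iota_t$, call Improve$(x,\delta)$ for

$$\delta=4\iota_t\qquad\text{and}\qquad \delta=\iota_t^2/(2\iota_s),\quad 0\le s<t .$$

If the largest gain obtained is at least $2\iota_t$, call it $\iota_{t+1}$ and continue. Otherwise return the number $\mu=4\iota_t$ and the settled point whose gain was $\iota_t$.

The main procedure follows.

**Step 0.** By linear programming, find the constraints that are binding throughout $F$, and use them to eliminate variables. From now on every $y_i$ is positive somewhere on $F$. A subproblem of the reduced program is a subproblem of the original one, with the eliminated indices added to $S$. Settle a feasible point to obtain $x_0$, and put $t=0$.

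**Step 1.** Minimize $\nabla g(x_t)v$ subject to $x_t+v\in F$ and $v\in[-1,1]^n$. If the minimum is $0$, stop: $x_t$ is optimal.

**Step 2.** Call Gauge$(x_t,v)$, obtaining $\mu_t$ and a settled point. Compute a frame $T_t$ at $(x_t,\mu_t)$. For each $i\in M$ solve the linear program

$$\tilde Y_i^t=\max\{y_i(x):\ x\in F\cap\Omega(x_t,\mu_t),\ \nabla g(x_t)(x-x_t)\le0\}.$$

**Step 3.** For each $s<t$, put

$$\tau=(\mu_t/\mu_s)^{1/2},\qquad \hat Y_i=(\tilde Y_i^t)^2/\tilde Y_i^s,\qquad \bar a_i=(\tau/\hat Y_i)\,a_iT_t .$$

Start with $S=\varnothing$. While some row $\bar a_i$ is at distance greater than $1$ from the span of the rows indexed by $S$, add to $S$ the index of a farthest row. Solve $(\mathrm P_S)$ and call Improve$(x^S,K\tau\mu_t)$.

**Step 4.** Let $x_{t+1}$ be the best settled point returned in Steps 2 and 3. Increase $t$ and go to Step 1.

*Remark 1.* Step 2 gives upper bounds of about $\tilde Y_i^t$ on the optimal slacks and about $\mu_t/\tilde Y_i^t$ on the optimal multipliers. Step 3 supposes that each bound will shrink once more by the factor by which it shrank between iterations $s$ and $t$. If that is right, the error falls sharply. If it is wrong, some bound has come much closer to its final value. The procedure need not know which case occurred.

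*Remark 2.* Several ingredients are borrowed. Settle is the minor cycle of Wolfe [19], the linearization steps are those of [10], and the selection in Step 3 is the pivoting rule of Businger and Golub [5]. Maximal slacks on level sets were studied for linear programs in [2]. Ratios of successive iterates are a familiar indicator of binding constraints [9]. Using an equality-constrained trial solution to skip a range of scales is an idea of Végh [18].

## 3. Proof of convergence

The Kuhn–Tucker conditions give multipliers $u^*\ge0$ with $\nabla g(x^*)=\sum u_i^*a_i$ and $u_i^*y_i(x^*)=0$. Consequently

$$E(x)=\sum_i u_i^*y_i(x)+D_{x^*}(x-x^*), \tag{2}$$

and on $F$ all terms on the right are nonnegative.

### 3.1. One scale at a time

The first three lemmas describe $g$ at a single level $\delta$. Part (a) of Lemma 1 is a form of the engulfing property of sections [14]. The exchange argument in Lemma 2 is the one used for barycentric spanners [3].

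**Lemma 1.** *There is a constant $C\ge1$ such that the following hold for all $x$ and $\delta>0$, with $\|\cdot\|=\|\cdot\|_{x,\delta}$.*

(a) *If $D_z(x-z)\le\delta$ and $D_z(x'-z)\le\delta$, then $D_x(x'-x)\le C\delta$.*

(b) *$D_x(h)\le C\delta(\|h\|^2+\|h\|^k)$. Also $\|h\|\le C\max(\eta,\eta^{1/k})$, where $\eta=D_x(h)/\delta$.*

(c) *$v^{\mathsf T}\nabla^2g(x+w)v\le C\delta(1+\|w\|)^k\|v\|^2$.*

**Lemma 2.** *A frame satisfying (1), for a suitable polynomial $L$, can be computed with polynomially many elementary operations.*

By Lemma 1(b) and (1), the box $\Omega=\Omega(x,\delta)$ contains every $x'$ with $D_x(x'-x)\le C\delta$. By parts (b) and (c) there is a polynomial $\Gamma$, which we now fix, such that

$$D_x(x'-x)\le\Gamma\delta,\qquad v^{\mathsf T}\nabla^2g(x')v\le\Gamma\delta\qquad(x'\in\Omega,\ v\in\Omega-\Omega). \tag{3}$$

**Lemma 3.**

(a) *If $D_{x^*}(x-x^*)\le\delta$, then Improve$(x,\delta)$ returns a settled point with error at most $\delta/2$. The point $x$ need not be feasible.*

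(b) *If $x\in F$ and $E(x)\ge\delta$, then it returns a settled point $x'$ with $g(x)-g(x')\ge\delta/2$.*

*Proof of Lemma 1.* All norms on the univariate polynomials of degree at most $k$ are equivalent. So if such a polynomial is bounded by $\omega$ in absolute value on $[0,1]$, its coefficients are $O(\omega)$.

For (a), the polynomial $p(t)=D_z(x-z+t(x'-x))$ lies between $0$ and $\delta$ on $[0,1]$ by convexity, and $D_x(x'-x)=p(1)-p(0)-p'(0)$.

For (b), $p(t)=D_x(th)$ has no constant or linear term and lies between $0$ and $p(1)$ on $[0,1]$. Hence

$$D_x(th)\le O(t^2+|t|^k)\,D_x(h)\qquad\text{for all real }t .$$

Applied to a vector of norm one, this gives the first inequality. For the second, take $|t|=c\min(\eta^{-1},\eta^{-1/k})$ with a small constant $c$. Then $D_x(th)\le\delta$ for both signs of $t$.

For (c), let $\|v\|=1$. By (b), $p(t)=D_x(w+tv)$ is $O(\delta(1+\|w\|)^k)$ on $[0,1]$. The quantity to be bounded is $p''(0)$. ∎

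*Proof of Lemma 2.* We first note how to normalize a vector $v\ne0$. Write $D_x(tv)=\sum_{j=2}^kp_jt^j$, and let $\lambda$ be the least of the numbers $(\delta/(k|p_j|))^{1/j}$ with $p_j\ne0$. Then $\|\lambda v\|\le1$. One coefficient of $D_x(t\lambda v)$ has absolute value $\delta/k$, so $\delta=O(D_x(\lambda v))$. By Lemma 1(b), $\|\lambda v\|$ is at least a positive constant.

Now let $e_1,\dots,e_j$ be independent vectors of norm at most $1$, with span $W$. Consider the nodes $w_\nu=\sum\nu_ie_i/k$, where the $\nu_i$ are nonnegative integers with sum at most $k$. Define a positive semidefinite form on $\mathbb R^n$ by

$$Q(v)=\delta^{-1}\sum_\nu v^{\mathsf T}\nabla^2g(x+w_\nu)v .$$

There are at most $(n+1)^k$ nodes, so Lemma 1(c) gives $Q(v)\le L_1\|v\|^2$ for a polynomial $L_1$.

We also have

$$D_x(v)=O(\delta\,Q(v))\qquad\text{if } v=\textstyle\sum\xi_ie_i,\ \sum|\xi_i|\le1 . \tag{4}$$

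To see this, interpolate the polynomial $w\mapsto v^{\mathsf T}\nabla^2g(x+w)v$ on $W$ at the nodes. Its values there are nonnegative and sum to $\delta Q(v)$. Each Lagrange basis polynomial is a product of $k$ factors $(k\lambda_i-r)/(r+1)$, where $0\le r<k$ and the $\lambda_i$ are the barycentric coordinates of $w$ with respect to $0,e_1,\dots,e_j$. These factors are $O(1)$ on the segment from $0$ to $v$. Taylor's formula then gives (4).

By (4) and Lemma 1(b), there is $\eta_0=c\,n^{-k}$, with $c>0$ constant, such that $\sum|\xi_i|=1$ and $Q(v)<\eta_0$ imply $\|v\|\le1/(2n)$. Call the basis *reduced* if $Q(\sum\xi_ie_i)\ge\eta_0|\xi|^2$ for all $\xi$.

Symmetric Gaussian elimination either confirms that the basis is reduced or produces a violating $\xi$. In the latter case, scale $\xi$ so that $\sum|\xi_i|=1$, choose $i$ with $|\xi_i|\ge1/n$, and replace $e_i$ by $2nv$. The new vector has norm at most $1$, and the volume spanned by the basis at least doubles. Recompute $Q$ and repeat.

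A reduced basis satisfies (1) on $W$ with $L=(L_1/\eta_0)^{1/2}$. It also satisfies $\|v\|^2\le(n/\eta_0)Q(v)$ for $v\in W$.

It remains to pass from $j$ to $j+1$, beginning with $j=0$. Suppose the basis is reduced. Take a coordinate vector $e\notin W$, and let $v_0$ minimize $Q$ on $e+W$. For every $v\in e+W$,

$$\|v-v_0\|^2\le(n/\eta_0)\,Q(v-v_0)\le(n/\eta_0)\,Q(v)\le nL^2\|v\|^2 .$$

Thus $\|v_0\|\le(1+\sqrt nL)\|v\|$. Let $e_{j+1}$ be the normalization of $v_0$.

In the basis $e_1,\dots,e_{j+1}$, a vector of norm at most $1$ then has last coordinate $O(\sqrt nL)$. By (1) on $W$, its other coordinates are polynomially bounded too. The volume can therefore double only $O(n\log 2n)$ times before the enlarged basis is reduced. When $j=n$, the basis vectors are the columns of $T$. ∎

*Proof of Lemma 3.* Fix $w\in F\cap\Omega(x,\delta)$, and let $e_r$ be the excess of $g$ over $g(w)$ after $r$ Frank–Wolfe steps. With $\alpha=2/(r+2)$, convexity and (3) give

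$$e_{r+1}\le(1-\alpha)e_r+\alpha^2\Gamma\delta/2 .$$

By induction, $e_r\le2\Gamma\delta/(r+2)$ for $r\ge1$. The returned point therefore has value at most $g(w)+\delta/2$.

In case (a), Lemma 1(a) with $z=x'=x^*$ shows that we may take $w=x^*$.

In case (b), (2) and Lemma 1(a) give $D_x(x^*-x)\le CE(x)$. Take $w=x+(\delta/E(x))(x^*-x)$. By convexity, $D_x(w-x)\le C\delta$ and $g(w)\le g(x)-\delta$. ∎

### 3.2. There are few scales

Let $v_S$ be the value of $g$ at a solution of $(\mathrm P_S)$, and put

$$Y_{iS}=\max\{y_i(x):\ x\in F,\ g(x)\le v_S\}.$$

Call a positive number *critical* if it, or its reciprocal, is defined and has one of the forms

$$v_S-v_{S'},\qquad Y_{iS},\qquad (v_S-v_{S'})/Y_{iS}.$$

Note that $g(x^*)=v_S$ when $S$ is the set of constraints binding at $x^*$.

There may be exponentially many critical numbers, and their magnitudes are unrestricted. They are, however, algebraic functions of polynomially many coefficients. The next lemma exploits this. It is a quantitative relative of Abhyankar's inequality for valuations [1], and it plays the part that Goemans's lemma on geometric sequences plays in [16].

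**Lemma 4.** *There is a polynomial $B$ with the following property. If $\alpha_1,\dots,\alpha_\ell$ are quotients of two critical numbers, with $\alpha_1\ge4/3$ and $\alpha_{r+1}\ge\alpha_r^{5/4}$, then $\ell\le B$.*

**Lemma 5.** *Let $\varepsilon_t$ and $w_1^t,\dots,w_q^t$ be critical numbers for $0\le t\le R$. Assume that $\varepsilon_{t+1}\le\frac34\varepsilon_t$ and that each $w_j^t$ is nonincreasing in $t$. Let $K'\ge2$, and suppose that for all $s<t<R$ at least one of the following holds:*

(i) *$\varepsilon_{t+1}\le K'\varepsilon_t(\varepsilon_t/\varepsilon_s)^{1/2}$;*

(ii) *$w_j^sw_j^R>2(w_j^t)^2$ for some $j$.*

*Then $R=O\big((qB+1)(B+\log K')\big)$.*

*Proof of Lemma 4.* We use quantifier elimination in the following form [4, Theorem 14.16]. Consider a formula with an existential block of $n_1$ variables, a universal block of $n_2$ variables, and $n_0$ free variables. Suppose its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\beta$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(n_1n_2)}$ and integer coefficients of $\beta d^{O(n_0n_1n_2)}$ bits.

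Let $c\in\mathbb R^N$ list the coefficients of $g$ and of the constraints. Then $N$ is polynomial. The statement that a number equals $v_S$, or $Y_{iS}$, says that some point attains it and no point does better.

Hence each quotient $\alpha$ of two critical numbers is the unique solution, at the given $c$, of a formula of the above kind. Its free variables are $(c,\alpha)$, its blocks have size $O(n)$, and $d$ and $\beta$ are bounded. After elimination, the degrees are at most $\Delta\ge2$ and the sum of the absolute values of the coefficients of each polynomial is at most $2^H$. Here $\log\Delta$ and $\log H$ are polynomial.

The number $\alpha$ must be a root of one of these polynomials that does not vanish identically at $c$. Otherwise the formula would hold on an interval around $\alpha$. So

$$\sum_{e=0}^{\Delta}p_e(c)\alpha^e=0,\qquad\text{with not all } p_e(c)=0 .$$

The two largest terms of this sum differ in absolute value by a factor of at most $\Delta$. Thus some power $\alpha^e$, with $1\le e\le\Delta$, is within a factor $\Delta$ of a number $\gamma=p(c)/q(c)$. Here $p$ and $q$ are integer polynomials obeying the same bounds $\Delta$ and $2^H$. If $\alpha\ge\Delta^2$, then

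$$\alpha^{1/2}\le\gamma\le\alpha^{2\Delta}.$$

Keep every $G$th term of the given sequence, with $G=O(\log\Delta)$. We can choose $G$ so that all kept terms are at least $\Delta^2$ and each is at least the $8\Delta$th power of its predecessor. The associated numbers $\gamma_r=p_r(c)/q_r(c)$, $r=1,\dots,J$, then satisfy $\gamma_1\ge2$ and $\gamma_{r+1}\ge\gamma_r^2$. It suffices to bound $J$.

By induction, $\gamma_{r+1}\ge2\gamma_1\cdots\gamma_r$. List the $2^J$ products $\prod_{r\in I}\gamma_r$, $I\subseteq\{1,\dots,J\}$, in binary order. Each is at least twice the one before, so their $2^{2^J}$ subset sums are distinct.

After multiplication by $\prod_r q_r(c)$, each such sum is the value at $c$ of an integer polynomial in $N$ variables. Its degree is at most $J\Delta$, and its coefficients are at most $2^{J(H+1)}$ in absolute value. Distinct values require distinct polynomials. Counting these polynomials gives

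$$2^J\le(J\Delta+1)^N\,\big(J(H+1)+2\big).$$

Hence $J=O(N\log(N\Delta)+\log H)$, which is polynomial. ∎

*Proof of Lemma 5.* Choose an integer $B_0=O(\log K')$ with $(4/3)^{B_0}\ge K'^4$, and put $\ell=B_0+B$. Fix $s$ with $s+\ell\le R$, and let $\rho_t=\varepsilon_s/\varepsilon_t$.

For $t\ge s+B_0$ we have $\rho_t\ge K'^4$, so (i) implies

$$\rho_{t+1}\ge\rho_t^{3/2}/K'\ge\rho_t^{5/4}.$$

By Lemma 4 this cannot hold for all $t$ with $s+B_0\le t<s+\ell$. Therefore (ii) holds for some $t<s+\ell$ and some $j$. Writing $z_j^t=w_j^t/w_j^R\ge1$, we obtain

$$z_j^s>2(z_j^t)^2\ge2(z_j^{s+\ell})^2 .$$

Apply this for $s=0,\ell,2\ell,\dots$. For each $j$, take the values of $s$ at which that $j$ occurs, in decreasing order. The corresponding numbers $z_j^s$ exceed $2$, and each exceeds the square of the one before. By Lemma 4 there are at most $B$ of them. Hence $R<(qB+1)\ell$. ∎

### 3.3. The iterations

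Write $\varepsilon_t=E(x_t)$. For a nonoptimal iterate define

$$\Lambda_t=\{x\in F:\ g(x)\le g(x_t)\},\qquad Y_i^t=\max_{x\in\Lambda_t}y_i(x),\qquad U_i^t=\varepsilon_t/Y_i^t .$$

Each $Y_i^t$ is positive, because $\varepsilon_t>0$ and $y_i$ is positive somewhere on $F$. Since $x_t$ is settled, $\varepsilon_t$, $Y_i^t$ and $U_i^t$ are critical.

**Lemma 6.** *Gauge$(x,v)$ stops after polynomially many calls of Improve. It returns a number $\mu$ with $E(x)\le\mu\le4E(x)$ and a settled point with error at most $\frac34E(x)$.*

**Lemma 7.**

(a) *$Y_i^t$ and $U_i^t$ are nonincreasing in $t$, and $y_i(x^*)\le Y_i^t$, $u_i^*\le U_i^t$.*

(b) *For a suitable $K=2^n\cdot(\text{polynomial})$ the following holds. If $s<t$ and*

$$y_i(x^*)\le2(Y_i^t)^2/Y_i^s,\qquad u_i^*\le2(U_i^t)^2/U_i^s\qquad\text{for all } i\in M, \tag{5}$$

*then $\varepsilon_{t+1}\le4K\varepsilon_t(\varepsilon_t/\varepsilon_s)^{1/2}$.*

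*Proof of Lemma 6.* All gains are critical and at most $E(x)$. Suppose $\iota_0,\dots,\iota_R$ are produced. Let $s<t<R$ and $\delta=\iota_t^2/(2\iota_s)$.

If $\delta\le E(x)$, Lemma 3(b) gives $\iota_{t+1}\ge\iota_t^2/(4\iota_s)$. Otherwise $\iota_R\le E(x)<\iota_t^2/(2\iota_s)$. These imply (i) and (ii) of Lemma 5, respectively, with $q=1$, $K'=4$, and both sequences equal to $1/\iota_t$. So $R$ is polynomial.

At termination, the call with $\delta=4\iota_t$ gained less than $\delta/2$. By Lemma 3(b), $\iota_t\le E(x)<4\iota_t$. Both assertions follow. ∎

*Proof of Lemma 7.* For (a), the sets $\Lambda_t$ decrease and contain $x^*$. The bound on $u_i^*$ follows from (2), applied at a point attaining $Y_i^t$.

If $s<t$ and $x\in\Lambda_s$, then $x^*+(\varepsilon_t/\varepsilon_s)(x-x^*)\in\Lambda_t$. Hence $Y_i^t\ge(\varepsilon_t/\varepsilon_s)Y_i^s$, that is, $U_i^t\le U_i^s$.

We turn to (b). Write $\mu=\mu_t$, $T=T_t$ and $\|\cdot\|=\|\cdot\|_{x_t,\mu}$. The letter $p$ denotes a polynomial that may change from one occurrence to the next.

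*The computed bounds.* By (2) and Lemma 1(a), $\Lambda_t\subseteq\Omega(x_t,\mu)$. Points of $\Lambda_t$ also satisfy the gradient inequality of Step 2, so $Y_i^t\le\tilde Y_i^t$.

Conversely, by (3), a point feasible for the linear program of Step 2 has error at most $(1+4\Gamma)\varepsilon_t$. Contracting it toward $x^*$ by the factor $1+4\Gamma$ gives a point of $\Lambda_t$. Hence $\tilde Y_i^t\le(1+4\Gamma)Y_i^t$.

By Lemma 6, $\tau$ is within a factor $2$ of $(\varepsilon_t/\varepsilon_s)^{1/2}$. Thus (5) yields

$$y_i(x^*)\le p\,\hat Y_i,\qquad u_i^*\hat Y_i\le p\,\tau^2\mu . \tag{6}$$

If $\tau>1/K$, the conclusion follows from $\varepsilon_{t+1}\le\varepsilon_t$. Assume from now on that $\tau\le1/K$.

*A point of the trial manifold near $x^*$.* Let $i_1,\dots,i_r$ be the indices chosen in Step 3, in order. Let $q_1,\dots,q_r$ be the orthonormal vectors obtained from their rows by the Gram–Schmidt process, and put $R_{lj}=\bar a_{i_j}q_l$. The selection rule gives $R_{ll}>1$ and $|R_{lj}|\le R_{ll}$.

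The equations $\bar a_{i_j}\xi=\beta_j$ are solved by $\xi=\sum_l(\zeta_l/R_{ll})q_l$, where

$$\zeta_j=\beta_j-\sum_{l<j}(R_{lj}/R_{ll})\zeta_l .$$

This solution satisfies $|\xi|\le2^n\max|\beta_j|$.

Choose the right-hand sides to be $-(\tau/\hat Y_i)y_i(x^*)$, $i\in S$, and put $h=T\xi$. Then $x^*+h$ is feasible for $(\mathrm P_S)$, and $|\xi|\le2^np\tau$ by (6). For $K$ large enough, $|\xi|\le1$ and $\|h\|\le1$.

Lemma 1(a) and (b) give $\|x^*-x_t\|\le C^2$. Lemma 1(c) then gives

$$D_{x^*}(h)=O(\mu\|h\|^2)\le2^np\,\tau\mu . \tag{7}$$

*The trial solution.* Put $d=D_{x^*}(x^S-x^*)$ and $\lambda=\mu/\max(\mu,d)$. The point $x'=x^*+\lambda(x^S-x^*)$ has $D_{x^*}(x'-x^*)\le\mu$. By Lemma 1(a) and (b), $\|x'-x_t\|\le C^2$. Therefore

$$\|x^S-x^*\|\le2C^2(1+d/\mu).$$

Let $\eta=T^{-1}(x^S-x^*)-\xi$. By (1), $|\eta|\le p\,(1+d/\mu)$.

Both $x^S$ and $x^*+h$ satisfy the equations of $(\mathrm P_S)$, so $\bar a_i\eta=0$ for $i\in S$. Every row is within distance $1$ of the span of these rows. Hence $|\bar a_i\eta|\le|\eta|$ for all $i\in M$.

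Finally, $g(x^S)\le g(x^*+h)$. Expanding both sides about $x^*$ and using (6) and (7), we obtain

$$d\le D_{x^*}(h)-\sum_i\frac{u_i^*\hat Y_i}{\tau}\,\bar a_i\eta\ \le\ 2^np\,\tau\mu+p\,\tau d .$$

The polynomials in this inequality do not depend on $K$. We may therefore fix $K=2^n\cdot(\text{polynomial})$ so large that $\tau\le1/K$ implies $d\le K\tau\mu$.

By Lemma 3(a), Step 3 then returns a settled point with error at most

$$K\tau\mu/2\le4K\varepsilon_t(\varepsilon_t/\varepsilon_s)^{1/2}. \qquad ∎$$

*Proof of the Theorem for strictly concave $f$.* Suppose $x_0,\dots,x_R$ are all nonoptimal. Apply Lemma 5 to the errors $\varepsilon_t$, with the $2m$ numbers $Y_i^t$ and $U_i^t$ as the $w_j^t$, and with $K'=4K$. The errors contract by the factor $3/4$, by Lemma 6.

Let $s<t<R$. If (5) holds, Lemma 7(b) gives (i). If (5) fails, then $y_i(x^*)\le Y_i^R$ and $u_i^*\le U_i^R$ give (ii).

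Hence $R$ is polynomial, and the procedure stops at Step 1 with an optimal solution. By Lemmas 2 and 6, each iteration uses polynomially many subproblems, linear programs and elementary operations. ∎

## 4. An example

To see how Step 3 classifies a constraint, adjoin to any program a new variable $z$ with the constraint $z\ge0$, and add a term $\varphi(z)$ to $g$. Write $\theta=\varepsilon_t/\varepsilon_s$. We suppress polynomial factors in the estimates.

First let $\varphi(z)=z+z^4$, so that the new constraint is binding with multiplier $1$. For small errors, $Y^t\approx\varepsilon_t$ and $U^t\approx1$. The frame has width about $\varepsilon_t^{1/4}$ in $z$, so the scaled row has length about $\theta^{-1/2}\varepsilon_t^{-3/4}$. This is large, and the constraint enters the trial set.

Next let $\varphi(z)=(z-\sigma)^4$, with $\sigma$ positive but extremely small. Now

$$Y^t=\sigma+\varepsilon_t^{1/4}.$$

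As long as $\varepsilon_t$ is much larger than $\sigma^4$, both $Y^t$ and $U^t$ shrink, and the constraint appears degenerate. The scaled row has length about $\theta^{1/4}$, so the constraint is left out once $\theta$ is small.

For this constraint, (5) fails only when the predicted error $\varepsilon_t^2/\varepsilon_s$ falls below roughly $\sigma^4$. Such a failure means that $Y^t$ has covered at least half of the logarithmic distance from $Y^s$ to its final value $\sigma$. Lemma 4 bounds the number of these events, however small $\sigma$ may be.

## 5. Application to quadratic programming

When $k=2$, each $(\mathrm P_S)$ is a system of linear equations. A concave quadratic program that has an optimal solution is therefore solved with polynomially many linear programs, arithmetic operations, comparisons and square roots. A strongly polynomial reduction in the opposite direction is given in [7].

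The operation count in [13] depends on the constraint matrix and the quadratic terms. That in [6] depends on the constraint matrix and requires a separable objective. Those algorithms need no linear programming oracle and control the lengths of intermediate numbers, which we do not attempt.

The quadratic case is simpler than the general one, because a single quadratic form describes $D_x$ at every point and every level. In higher degree the shape of the sets $\{D_x\le\delta\}$ changes with $\delta$. Lemma 7 deals with this by using the frame at the current level and claiming only the square root of the extrapolated reduction in error.

## 6. Discussion

### 6.1. Removing strict concavity

Suppose $D_x(h)=0$. Then $D_x(th)=0$ for all real $t$, and convexity gives $D_x(w+th)\le\frac12D_x(2w)$. So $D_x$ is constant on every line parallel to $h$.

It follows that these vectors $h$ form the subspace $Z$ annihilated by all the Hessians of $g$. This subspace is found from the coefficients by linear algebra. In suitable coordinates $x=(x',x'')$ we have

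$$g(x)=g_1(x')+c\,x,\qquad Z=\{x'=0\},$$

with $g_1$ strictly convex. Every recession direction of a level set of $g$ lies in $Z$. Fix any optimal solution $x^*$. The procedure needs four changes.

*Step 0.* After eliminating the implicit equations, delete every constraint $i$ for which some $d\in Z$ satisfies $cd=0$, $a_id>0$, and $a_jd\ge0$ for all $j$. These constraints are found by linear programming.

The sum $\bar d$ of the corresponding directions increases all the deleted slacks. It changes neither the other slacks nor $g$. So the optimal value is unchanged, and a multiple of $\bar d$ restores feasibility at the end.

Let $d$ be a recession direction of a level set within the enlarged feasible region. Then $cd=0$, since the optimal value is finite. Also $d$ changes no remaining slack, as one sees by adding a large multiple of $\bar d$ to it. The maxima $Y_{iS}$ are therefore finite and attained.

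*Boxes.* Apply Lemmas 1 and 2 to $g_1$. Let $\|h\|$ mean $\|h'\|$, and leave $x''$ unrestricted in $\Omega$.

The Frank–Wolfe linear programs remain bounded, because a recession direction $d\in Z$ of $F$ has $cd\ge0$. The linear programs of Step 2 remain bounded because their feasible regions lie in level sets. Lemma 3 is unchanged.

*Settle.* If some $d\in Z$ has $cd<0$ and $a_id=0$ for $i\in S$, move along $d$ until a new constraint becomes binding. This must happen, since (P) is bounded.

If there is no such $d$, the level sets of $g$ on the manifold are compact modulo a subspace along which $g$ is constant. Then $(\mathrm P_S)$ has a solution, and any solution may be used.

*Step 3.* Replace $T_t$ by $\operatorname{diag}(T_t,\omega I)$, and select $S$ as it would be selected for all sufficiently large $\omega$. The squared distances being compared are ratios of Gram determinants. These are polynomials in $\omega$ of degree $O(n)$, so they can be computed by interpolation and the comparisons decided from leading coefficients.

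The resulting $(\mathrm P_S)$ has a solution. Indeed, let $d\in Z$ satisfy $a_id=0$ for $i\in S$. The stopping rule gives $|a_id|\le(\hat Y_i/\tau)|d|/\omega$ for every $i\in M$ and all large $\omega$. Hence every $a_id$ vanishes, and $cd=\nabla g(x^*)d=0$.

In the proof of Lemma 7, the bound on $|\eta|$ acquires the extra term $|(x^S-x^*)''|/\omega$. This tends to zero as $\omega$ grows, and nothing else changes.

Lemmas 4, 5 and 6 did not use uniqueness of solutions. The Theorem is thus proved in full. ∎

### 6.2. What is not proved

The polynomial bounds have large degree, and we have not tried to reduce them. They count operations on exact real numbers and say nothing about the precision needed in a numerical implementation.

Geoffrion allowed an arbitrary strictly concave $f$ and an arbitrary convex ground set $X$. The Theorem covers polynomial $f$ of fixed degree and polyhedral $X$, the inequalities of $X$ being counted in $M$. It does not settle his general case.

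The polynomial hypothesis enters in two ways. Lemmas 1 and 2 use it to make $D_x$ nearly symmetric and computably close to a norm at every level, which can fail near a curved boundary of $X$. Lemma 4 uses it to limit the number of scales. We do not know whether a polynomial bound, independent of all conditioning, holds for a general concave function that is accessible only through the subproblems $(\mathrm P_S)$.
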